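# Who Builds the Ladder? The Exact Information Cost of Augmentation Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmentation overlap theory of contrastive learning assumes an augmentation whose graph connects every class and never joins two classes. This assumption was introduced to replace conditional independence, which hides supervision in the positive pairs. We ask how much an augmentation must already know about the task in order to satisfy it. For high-dimensional Gaussian classes, we determine this amount to first order, over all augmentations and all forms of prior knowledge. The answer depends on one separation parameter $s$. When $s>\sqrt2-1$, no knowledge is needed, and spherical caps suffice. When $s<\sqrt2-1$, the augmentation needs exactly a fraction $\frac14\big(1+\sqrt{2-(1+s)^2}\big)^2$ of the information needed to classify the whole training set without error. The cost therefore jumps from zero to a quarter of a perfect classifier, and it grows to a whole one as $s\to0$. Moreover, whenever overlap comes for free, twelve labeled examples per class already classify the entire training set without any pretraining.

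## 1 Introduction

Contrastive learning trains an encoder to agree on augmented views of one sample, and the resulting features often separate classes. Early guarantees assumed that positive samples are independent given the label (Arora et al., 2019). Wang et al. (2022) objected that such pairs essentially supply the labels. Their theory asks only for *label consistency* and *intra-class connectivity*. Views never cross a class boundary, and any two samples of a class are joined by a chain of overlapping views, which they call a ladder.

These conditions look much weaker, since a connected graph needs only a few edges per sample. Yet together they say that the components of the augmentation graph are exactly the classes. Some of this information comes from the data, and the rest was put into the augmentation by its designer. Hence our question:

> *How much must an augmentation know about the task before it can build the ladder?*

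Showing that a particular augmentation fails does not answer this. The designer may use any transformation, and may know nuisance directions, symmetries, or a list of possible tasks. We therefore allow an arbitrary hint about the task and an arbitrary augmentation built from it. We charge only for the mutual information between hint and task.

We study Gaussian classes with random centers, a high-dimensional counterpart of the clustered model in Section 5.1 of Wang et al. (2022). Our contributions are as follows.

- We find the sharp separation at which some task-agnostic augmentation satisfies both conditions. Disks on the hypersphere, which Wang et al. adopted for convenience, attain the best threshold among **all** augmentations.
- Below the threshold, we find the minimal information cost with its leading constant. It is discontinuous at the threshold. Far below the threshold it equals the cost of an errorless classifier, even when the classes are easy to recover from unlabeled data.
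- We convert the threshold into labels. In this model, a task-agnostic ladder exists only where a twelve-shot mean classifier on raw inputs is already perfect.

## 2 Related Work

**Augmentation Graphs.** HaoChen et al. (2021), Wang et al. (2022) and the journal extension by Zhang et al. (2025) derive downstream guarantees from properties of a given augmentation graph. The last two also study the radius of a disk augmentation. Bansal et al. (2025) analyze InfoNCE on Gaussian mixtures, assuming that positives are biased toward the component of the anchor. We instead optimize over the augmentation and ask what it takes for the graph assumptions to hold.

**Limits of Augmentations.** The closest negative result is due to Saunshi et al. (2022). They show that analyses ignoring the function class can be vacuous *if* augmentations are nearly disjoint, and they give evidence that standard augmentations are. We show when no label-consistent redesign can repair this, and what a repair costs. Tian et al. (2020) observe that optimal views depend on the task. Our result measures such dependence for the overlap conditions.

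**Clustering Gaussian Mixtures.** Separation of order $d^{1/4}$, up to logarithms, is the classical scale for distance-based clustering (Arora & Kannan, 2001). Even et al. (2024, Proposition 4) give a sufficient condition for single linkage with unspecified constants. Global methods need much less separation (Löffler et al., 2021; Chen & Yang, 2021; Ndaoud, 2022). Our threshold lies on the classical scale. What is new is its constant, a converse for every pairwise relation, and the exact trade-off with arbitrary side information.

**Techniques.** Replacing arbitrary advice by structured advice is in the spirit of presampling (Unruh, 2007) and of decompositions of measures into tilts (Eldan, 2020). Inner products between points of large Gaussian sets were studied by Chakrabarti & Regev (2012). We prove the version we need, Lemma A.1, from scratch.

## 3 Limitations of the Overlap Assumptions

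**Tasks.** A task is a tuple of centers $\mu=(\mu_1,\dots,\mu_K)\in\mathbb R^{Kd}$, drawn from $\pi=\mathcal N(0,\sigma^2I)$. Given $\mu$, the training set consists of $N$ independent samples $x_i=\mu_{y_i}+g_i$. The label $y_i$ is uniform on $[K]$, and $g_i\sim\mathcal N(0,I_d)$ is independent of it. We write
$$P_k=\mathcal N(\mu_k,I),\qquad \lambda=\sigma^2d,\qquad L=\log N .$$
The squared distance between two centers is about $2\lambda$.

**Augmentation Graph.** Following Wang et al. (2022), two samples are adjacent under an augmentation $\mathcal T$ if the supports of their views intersect. Our lower bounds use only that adjacency is a symmetric measurable relation $E\subseteq\mathbb R^d\times\mathbb R^d$. We write $E_x=\{x':(x,x')\in E\}$.

**Definition 3.1 (Perfect Overlap).** An augmentation achieves *perfect overlap* if the connected components of its graph on the training set are exactly the classes.

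Assumptions 4.1 and 4.5 of Wang et al. imply perfect overlap. An augmentation chosen after seeing the labeled training set achieves it trivially. We therefore require, as in practice, that the augmentation be fixed before the training set is drawn. It is *task-agnostic* if it is also independent of $\mu$.

The following elementary bound shows that task-agnostic augmentations face an obstacle even if we tolerate a constant fraction of bad samples.

**Proposition 3.2 (Task-agnostic Overlap Can Be Blind to Classes).** *Let $N\ge2$ and let $\mathcal T$ be task-agnostic. Given $y_1=1$, let $a_k$ be the probability that $x_1$ has a neighbor in class $k$. Then*
$$|a_1-a_2|\le 2\lambda\sqrt{L/d}.$$

All proofs are in Appendix A. When $\lambda\ll\sqrt{d/L}$, any task-agnostic augmentation that gives most samples a correct neighbor also gives most samples a wrong one. To find the exact boundary for perfect overlap, we work in the following regime.

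**Assumption 3.3 (Separated, High-dimensional Classes).** The number $K\ge2$ is fixed, and as $N\to\infty$,
$$\frac{\lambda}{L}\to\infty,\qquad \frac{\lambda}{\sqrt{2dL}}\to s\in[0,\infty).$$

The first condition ensures that the Bayes classifier labels all $N$ samples correctly with high probability. We keep this assumption for the rest of the paper.

## 4 An Information Theory of Augmentation Overlap

### 4.1 Overlap without Knowledge of the Task

The *cap augmentation* of radius $r$ maps $x$ to a uniform unit vector within angle $r$ of $x/\|x\|$. Two samples are then adjacent exactly when their cosine similarity is at least $\cos2r$. We use the radius given by
$$\cos 2r=(1+s-\delta)\sqrt{2L/d},\tag{1}$$
where $\delta\in(0,1)$ is a small constant.

**Theorem 4.1 (Sharp Threshold over All Augmentations).**

*(a) If $s>\sqrt2-1$ and $\delta$ is small enough, the cap augmentation (1) achieves perfect overlap with probability tending to $1$.*

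*(b) If $s<\sqrt2-1$, every sequence of task-agnostic augmentations achieves perfect overlap with probability tending to $0$.*

To see where the constant comes from, measure inner products in units of $\sqrt{2dL}$. The best intra-class neighbor of a sample scores about $s+1$. The best of the roughly $N^2$ inter-class pairs scores about $\sqrt2$. Part (b) says that no other rule improves on this comparison.

### 4.2 Paying for Overlap below the Threshold

We now let the designer know something about the task.

**Definition 4.2 (Information Cost).** A *design* consists, for each $N$, of a random hint $H$ jointly distributed with $\mu$ and an augmentation $\mathcal T_H$ depending measurably on it. Given $\mu$, the training set is independent of $H$. The design *succeeds* if it achieves perfect overlap with probability tending to $1$. The *cost of perfect overlap* is the infimum, over successful designs, of
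$$\liminf_{N\to\infty}\frac{I(\mu;H)}{I_0},\qquad I_0=\frac{2(K-1)\,dL}{\lambda},$$
with information measured in nats. The *cost of perfect classification* is defined in the same way, for a classifier $\hat y_H:\mathbb R^d\to[K]$ that must label all $N$ samples correctly.

The hint may come from labels, other datasets or domain knowledge. We place no restriction on computation.

**Theorem 4.3 (The Cost of the Ladder).** *The cost of perfect classification is $1$. The cost of perfect overlap is*
$$
\mathsf C(s)=\begin{cases}\dfrac14\Big(1+\sqrt{2-(1+s)^2}\Big)^2, & 0\le s<\sqrt2-1,\\[2mm] 0,& s>\sqrt2-1.\end{cases}
$$

The optimal design is simple. A noisy copy of the centers assigns each sample a list of plausible classes. A view consists of one class from the list and one point of the cap. A wrong edge then needs two rare events, a wrong list entry and an unusually large inner product.

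Suppose that the hint separates the classes by $\ell\sqrt{2L}$ along known directions. The two events together have probability about $N^{-(\ell-1)_+^2-(1+s)^2}$, so the design works when
$$(\ell-1)_+^2+(1+s)^2>2.\tag{2}$$
Such a hint costs $\ell^2/4$. Condition (2) also explains the jump. When $\ell<1$, some training samples of one class look, to the hint, like *typical* samples of another. These samples must be connected too, and the hint cannot help them.

The main difficulty is to show that no other kind of knowledge is cheaper. We do so by bounding how many tasks a single augmentation can serve.

**Theorem 4.4 (One Augmentation Serves Few Tasks).** *Fix $p_0\in(0,1)$. If $s<\sqrt2-1$, then*
$$\sup_{\mathcal T}\ \pi\big\{\mu:\ \mathbb P(\mathcal T\text{ achieves perfect overlap}\mid\mu)\ge p_0\big\}\le e^{-(\mathsf C(s)-o(1))I_0}.$$
*For every $s$, the analogous supremum for perfect classification is at most $e^{-(1-o(1))I_0}$.*

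The proof shows that any set of tasks of measure $e^{-O(I_0)}$ carries a prior that a bounded number of samples can hardly distinguish from a shifted Gaussian. The size of the shift is controlled by the measure of the set, with the optimal constant. This reduces arbitrary knowledge to knowledge of directions. When the reverse of (2) holds, we then find either a sample with no admissible neighbor or an inter-class edge.

### 4.3 Rethinking the Gap to Conditional Independence

An errorless classifier yields an augmentation that replaces each sample by its predicted class. On the training set, its views are conditionally independent given the label. Since $\mathsf C(0)=1$, relaxing this ideal to mere connectivity saves **nothing to first order** throughout the range
$$\log N\ll\lambda\ll\sqrt{d\log N}.$$

This is not caused by a lack of signal in the unlabeled data. For fixed $K$, comparable class sizes and $d=O(N)$, spectral clustering recovers all classes with high probability once the squared distances between centers exceed $(8+\varepsilon)\log N$ (Löffler et al., 2021, Theorem 2.1). For example, take $d=N$ and $\lambda=N^{1/4}$. The classes can then be recovered with no hint, while perfect overlap needs $(2+o(1))(K-1)N^{3/4}\log N$ nats.

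The difference is that adjacency is decided from two samples at a time. An encoder with shared parameters can pool evidence across the dataset, so our results do not say that contrastive learning fails here. They say that a success with a weakly informed augmentation cannot be explained by perfect overlap.

## 5 Quantifying the Value of the Ladder in Labels

Above the threshold the ladder costs nothing, and it reduces classification to one label per class. We compare this with using no unlabeled data at all.

**Corollary 5.1 (Twelve Labels per Class).** *Suppose that some sequence of task-agnostic augmentations achieves perfect overlap with probability not tending to $0$. Let $\hat\mu_k$ be the average of $12$ fresh samples of class $k$. Then, with probability tending to $1$, the mean classifier $x\mapsto\arg\max_k\langle x,\hat\mu_k\rangle$ labels all $N$ training samples correctly.*

The number twelve is $2/(\sqrt2-1)^2=11.65\ldots$ rounded up. It is the same for every fixed $K$ and every growth rate of $d$ allowed by Assumption 3.3.

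## 6 Conclusion

We have measured the task knowledge hidden in the augmentation overlap assumptions. For high-dimensional Gaussian classes, either the task is already solvable with twelve labels per class, or the augmentation must carry at least a quarter of the information in a perfect classifier. The results are asymptotic, and we do not determine the cost at the single point $s=\sqrt2-1$. Our classes also have no internal geometry. For classes spread along curved manifolds, chains of overlaps may save many more labels, and their information cost remains open.

## References

- S. Arora and R. Kannan. Learning mixtures of arbitrary Gaussians. *STOC*, 2001.
- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- P. Bansal, A. Kavis and S. Sanghavi. Understanding contrastive learning via Gaussian mixture models. *NeurIPS*, 2025.
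- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory*, 2021.
- J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.
- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- M. Löffler, A. Y. Zhang and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.*, 2021.
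- M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
- Y. Tian et al. What makes for good views for contrastive learning? *NeurIPS*, 2020.
- D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
- Y. Wang, Q. Zhang, Y. Wang, J. Yang and Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*, 2022.
- Q. Zhang, Y. Wang and Y. Wang. An augmentation overlap theory of contrastive learning. *JMLR*, 2025.

## A Omitted Proofs

Throughout, $G$ is a standard Gaussian vector, $\Phi$ is the standard normal distribution function, and $\kappa=\sigma^2/(1+\sigma^2)$. Assumption 3.3 gives
$$\sigma\to0,\qquad L/\sigma^2=o(d),\qquad \sigma^2\sqrt d=(s+o(1))\sqrt{2L}.\tag{3}$$
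Note that $I_0=2(K-1)L/\sigma^2$. For fixed real $a$, we have $\Phi(-(a+o(1))\sqrt{2L})=N^{-a_+^2+o(1)}$.

We use four standard facts.

- **(G1) Shifts.** If $v\ge1$ and $Z$ is neither null nor conull, the map $u\mapsto\Phi^{-1}(\mathcal N(u,vI)(Z))$ is $1$-Lipschitz. This follows from the Neyman–Pearson lemma, as in Cohen et al. (2019).
- **(G2) Concentration.** A $C$-Lipschitz function of $G$ exceeds its median by more than $u$ with probability at most $e^{-u^2/(2C^2)}$. In $\mathbb R^n$, we have $\mathbb P(|\|G\|-\sqrt n|\ge u+1)\le2e^{-u^2/2}$.
- **(G3) Hypercontractivity and its reverse** (Nelson, 1973; Borell, 1982). Let $G,G'$ be $\eta$-correlated standard Gaussian vectors, with $0<\eta<1$. For sets $Z,Z'$ of Gaussian measures $p,p'$,
$$(pp')^{1/(1-\eta)}\le\mathbb P(G\in Z,\,G'\in Z')\le(pp')^{1/(1+\eta)}.$$
- **(G4) Slepian's inequality.** Raising the correlations of jointly Gaussian standard variables makes their maximum stochastically smaller.

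### A.1 Proof of Proposition 3.2

We may fix the augmentation. Let $h(u)=1-(1-\Phi(u)/K)^{N-1}$, so that $a_k=\mathbb E\,h(\Phi^{-1}(P_k(E_{x_1})))$.

We first bound $h'$. Put $p=\Phi(u)$. For a standard normal $Z$ and any $v>0$, Jensen's inequality gives
$$v\Phi'(u)/p=\mathbb E[-vZ\mid Z\le u]\le v^2/2+\log(1/p).$$
Hence $\Phi'(u)\le p\sqrt{2\log(1/p)}$, and
$$h'(u)\le (N-1)\frac pK\Big(1-\frac pK\Big)^{N-2}\sqrt{2\log(1/p)}\le2\sqrt L .$$
For $p\ge N^{-2}$, the last step holds because the factor before the square root is a binomial probability. For $p<N^{-2}$, it holds because $p\sqrt{\log(1/p)}$ is increasing there.

Given $x_1=x$ and $y_1=1$, we have $\mu_1\sim\mathcal N(\kappa x,\kappa I)$ and $\mu_2\sim\mathcal N(0,\sigma^2I)$. Couple these laws using the same standard Gaussian. Averaged over $x$, the squared distance between the coupled points is
$$d\big(\kappa^2(1+\sigma^2)+(\sigma-\sqrt\kappa)^2\big)=2d\sigma^2\big(1-(1+\sigma^2)^{-1/2}\big)\le d\sigma^4 .$$
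Null or conull sets $E_x$ contribute nothing to $a_1-a_2$. By (G1), $|a_1-a_2|\le2\sqrt L\,\sigma^2\sqrt d$. ∎

### A.2 Proof of Theorem 4.4

#### A.2.1 Replacing Arbitrary Knowledge by a Shift

**Lemma A.1.** *Fix $b>0$, and let $\Theta=\Theta_N$ satisfy $\pi(\Theta)\ge e^{-bL/\sigma^2}$. There are a vector $m\in\mathbb R^{Kd}$ and a probability measure $\rho$ with $\rho(\Theta)=1$ such that:*

1. *$\|m\|^2\le(2b+o(1))L$, and $\|\mu\|=o(\sqrt d)$ uniformly on the support of $\rho$.*
2. *Let $\pi_*=\mathcal N(m,\sigma^2I)$ and fix $t>0$. Uniformly over events $Z$ determined by $W=\mu+G/\sqrt t$ and independent randomness,*
$$\mathbb P_{\mu\sim\rho}(Z)\le N^{o(1)}\,\mathbb P_{\mu\sim\pi_*}(Z)^{1/2}.$$

*Proof.* Put $n=Kd$, $B=bL/\sigma^2$ and $A=(n/B)^{1/4}$. By (3), $L\ll B\ll n$ and $A\to\infty$. We work with $\xi=\mu/\sigma$, whose prior is the standard Gaussian measure $\gamma$.

**Step 1: choosing a tilt.** Intersect $\Theta/\sigma$ with the shell $|\|\xi\|-\sqrt n|\le2\sqrt B$. By (G2), for large $N$ the intersection has measure at least $e^{-B'}$, where $B'=B+\log2$. Let $\rho_0$ be $\gamma$ conditioned on it. Then
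$$\Lambda_0(\theta):=\log\mathbb E_{\rho_0}e^{\langle\theta,\xi\rangle}\le B'+\|\theta\|^2/2 .$$
So $\Lambda_0(\theta)-A\|\theta\|^2/2$ has a maximizer $\theta_0$, and its maximum is nonnegative. Define
$$d\rho=e^{\langle\theta_0,\xi\rangle-\Lambda_0(\theta_0)}\,d\rho_0 .$$
The mean of $\xi$ under $\rho$ is $a=\nabla\Lambda_0(\theta_0)=A\theta_0$. By convexity,
$$B'+\frac{\|a\|^2}2\ge\Lambda_0(a)\ge\Lambda_0(\theta_0)+\langle a,a-\theta_0\rangle\ge\Big(1-\frac1{2A}\Big)\|a\|^2 .$$
Thus $\|a\|^2\le2B'/(1-1/A)$. Taking $m=\sigma a$ proves the first claim, since $\|\mu\|=O(\sigma\sqrt d)$ on the shell.

Let $\zeta=\xi-a$ and $\Lambda(v)=\log\mathbb E_\rho e^{\langle v,\zeta\rangle}$. We record three properties:
$$\|\zeta\|^2=(1+o(1))n,\qquad 0\le\Lambda(v)\le \frac A2\|v\|^2,\qquad \rho(\zeta\in Z)\le e^{O(B)}\gamma(Z)^{1/2}.\tag{4}$$
The first holds uniformly on the shell. The second follows from Jensen's inequality and the maximality of $\theta_0$. For the third, the density of $\zeta$ with respect to $\gamma$ at $z$ is at most $\exp(B'+\langle\theta_0,a\rangle+\langle\theta_0-a,z\rangle)$. This function has $L^2(\gamma)$ norm $e^{O(B)}$, and we apply Cauchy–Schwarz.

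**Step 2: the second moment.** Put $\tau=t\sigma^2$ and $\tau'=\tau(1+\tau)/(1+2\tau)\le\tau$. By (3), $\tau\to0$ and $\tau^2n=O(L)$. The vector $\sqrt t(W-m)=\sqrt\tau\zeta+G$ has law $\mathcal N(0,(1+\tau)I)$ under $\pi_*$.

Let $M$ be the second moment, under this law, of the likelihood ratio of its law under $\rho$. For independent copies $\zeta,\zeta'$ under $\rho$, Gaussian integration gives
$$M=\Big(1+\frac{\tau^2}{1+2\tau}\Big)^{n/2}\,\mathbb E\exp\Big(\tau'\langle\zeta,\zeta'\rangle-\frac{\tau^2(\|\zeta\|^2+\|\zeta'\|^2)}{2(1+2\tau)}\Big).$$
By (4),
$$M\le e^{-\tau^2n/2+o(L)}\,\mathbb E_\rho e^{\Lambda(\tau'\zeta)}.\tag{5}$$
By Cauchy–Schwarz, it suffices to prove that $M\le N^{o(1)}$.

**Step 3: concentration of $\Lambda$.** Let $\Pi$ be the projection onto the ball of radius $2\sqrt n$, and let $h(z)=\Lambda(\tau'\Pi z)$. Convexity and (4) give $\|\nabla\Lambda\|\le2AR$ on the ball of radius $R$. Hence $h$ has Lipschitz constant at most $4A\tau^2\sqrt n=O(AL/\sqrt n)$. Also $h\le2A\tau^2n=O(AL)$.

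Next,
$$\mathbb E\,e^{\Lambda(\tau'G)}=\mathbb E_\rho e^{\tau'^2\|\zeta\|^2/2}\le e^{\tau^2n/2+o(L)} .$$
Since $\Pi G=G$ with probability $1-o(1)$, Markov's inequality bounds the median of $h(G)$ by $\tau^2n/2+o(L)$.

Fix $\varepsilon>0$. By (G2), the set $Z_\varepsilon=\{h>\tau^2n/2+\varepsilon L\}$ satisfies
$$\gamma(Z_\varepsilon)\le e^{-cn/A^2}=e^{-cA^2B}$$
for some constant $c>0$ and all large $N$. On the support of $\rho$ we have $\Pi\zeta=\zeta$. So (4) gives
$$\mathbb E_\rho e^{\Lambda(\tau'\zeta)}\le e^{\tau^2n/2+\varepsilon L}+e^{O(AL)+O(B)-cA^2B/2}=e^{\tau^2n/2+\varepsilon L}+o(1).$$
With (5), this yields $M\le N^{\varepsilon+o(1)}$ for every $\varepsilon>0$. ∎

#### A.2.2 Degrees Are Almost Independent of the Task

Write $p\approx_\varepsilon q$ if the ratio of $\max(p,N^{-3})$ to $\max(q,N^{-3})$ lies in $[N^{-\varepsilon},N^\varepsilon]$.

**Lemma A.2.** *Let $U,V$ be independent Gaussian vectors with arbitrary means and covariances $uI,vI$, where $u,v>0$. Put $\eta=\sqrt{u/(u+v)}$. For every set $Z$,*
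$$\mathbb P(U+V\in Z\mid U)\approx_\varepsilon\mathbb P(U+V\in Z)$$
*except with probability at most $2N^{3-\varepsilon(1-\eta)/\eta}$.*

*Proof.* After standardization, $U$ and $U+V$ are $\eta$-correlated. Let $q=\mathbb P(U+V\in Z)$ and $\bar q=\max(q,N^{-3})$.

Suppose that the ratio is too large with probability $p$. Then (G3) gives $pN^\varepsilon\bar q\le(p\bar q)^{1/(1+\eta)}$, so $p\le N^{3-\varepsilon/\eta}$.

The ratio can be too small only if $q=\bar q$. If this happens with probability $p$, then (G3) gives $(pq)^{1/(1-\eta)}\le pN^{-\varepsilon}q$. So $p\le N^{3-\varepsilon(1-\eta)/\eta}$. ∎

Take $m$ and $\rho$ from Lemma A.1. Under $\pi_*$, a sample of class $k$ has law $Q_k$ below. Given another sample $x$ of the same class, it has law $Q_k^x$:
$$Q_k=\mathcal N\big(m_k,(1+\sigma^2)I\big),\qquad Q_k^x=\mathcal N\big(m_k+\kappa(x-m_k),(1+\kappa)I\big).$$
Set $Q^x_{k|j}=Q_k^x$ if $j=k$, and $Q^x_{k|j}=Q_k$ otherwise.

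**Lemma A.3.** *Fix $\varepsilon>0$ and classes $j,k$. Let $F\subseteq\mathbb R^d\times\mathbb R^d$ be measurable and not depend on $\mu$. For large $N$, with $\rho$-probability at least $1-N^{-5}$,*
$$P_k(F_x)\approx_\varepsilon Q^x_{k|j}(F_x)$$
*for all $x$ outside a set of $P_j$-measure at most $N^{-5}$.*

*Proof.* Let $t>1$ be a large constant. Given $\mu$, draw $x\sim P_j$ and $w\sim\mathcal N(\mu_k,I/t)$ independently. Put
$$p(x,w)=\mathcal N\big(w,(1-1/t)I\big)(F_x).$$
We apply Lemma A.2 twice with $U=w$. In both cases $\eta^2\le2/t$ for large $N$. So we can choose $t$ such that each of the following fails with probability at most $N^{-30}$.

1. Conditionally on any $(\mu,x)$, we have $p(x,w)\approx_{\varepsilon/2}P_k(F_x)$.
2. Under $\pi_*$ and conditionally on $x$, we have $p(x,w)\approx_{\varepsilon/2}Q^x_{k|j}(F_x)$.

The second event depends only on $(x,w)$. This pair can be generated from $\mu+G/\sqrt{t+1}$ by adding Gaussian noise independent of that vector. For $j\ne k$ this is immediate. For $j=k$ it holds because
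$$\begin{pmatrix}1&0\\0&1/t\end{pmatrix}-\frac1{t+1}\begin{pmatrix}1&1\\1&1\end{pmatrix}\succeq0 .$$
By Lemma A.1, the second event fails under $\rho$ with probability at most $N^{-15+o(1)}$. The desired approximation therefore fails with probability at most $N^{-10}$ over $(\mu,x)$. Markov's inequality finishes the proof. ∎

#### A.2.3 An Isolated Sample or a Wrong Edge

**Lemma A.4.** *In the setting of Lemma A.1, suppose that $\|m_1-m_2\|\le(\ell+o(1))\sqrt{2L}$ for a fixed $\ell\ge0$.*

*(a) If $(\ell-1)_+^2+(1+s)^2<2$, then for every sequence of augmentations there are tasks $\mu\in\Theta$ on which the probability of perfect overlap tends to $0$.*

*(b) If $\ell<2$, the same holds for classifiers and perfect classification.*

*Proof.* We condition on the labels. We may assume that every class has at least $N/(2K)$ samples, since this has probability $1-o(1)$.

**(a)** Put $\alpha=(\ell-1)_+^2$, $\beta=(1+s)^2$ and $\delta=(2-\alpha-\beta)/4$. Choose $0<\varepsilon<\delta/3$ such that
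$$(\ell-\sqrt{1-2\varepsilon})_+^2+\varepsilon<\alpha+\delta,\qquad \big(\sqrt{1+2\varepsilon}+(1+\varepsilon)s\big)^2+\varepsilon<\beta+\delta.\tag{6}$$
Define the following sets, none of which depends on $\mu$:
$$R=\{x':Q_2(E_{x'})>N^{-1+2\varepsilon}\},\qquad F_x=E_x\setminus R,\qquad Y=\{x:Q_1^x(F_x)\ge N^{-1-2\varepsilon}\}.$$
Informally, points of $R$ have many neighbors in class 2. Points of $Y$ can find a class-1 neighbor outside $R$ when they belong to class 1.

Apply Lemma A.3 five times, twice with sections that do not depend on $x$. We obtain one task $\mu\in\Theta$ with $\|\mu\|=o(\sqrt d)$ such that:

- (i) $P_2(E_{x'})\approx_\varepsilon Q_2(E_{x'})$ outside a set of $P_1$-measure at most $N^{-5}$;
- (ii) $P_1(F_x)\approx_\varepsilon Q_1^x(F_x)$ outside a set of $P_1$-measure at most $N^{-5}$;
- (iii) $P_1(F_x)\approx_\varepsilon Q_1(F_x)$ outside a set of $P_2$-measure at most $N^{-5}$;
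- (iv) $P_1(Y^c)\approx_\varepsilon Q_1(Y^c)$ and $P_2(Y)\approx_\varepsilon Q_2(Y)$.

Fix this task. We distinguish two cases.

**Case 1: $P_1(Y^c)\ge N^{-1+\varepsilon}$.** With probability $1-o(1)$, no class-1 sample lies in the exceptional sets of (i) or (ii).

A nonexceptional $x'\in R$ has $P_2(E_{x'})\ge N^{-1+\varepsilon}$. It lacks a class-2 neighbor with probability at most $e^{-N^\varepsilon/(2K)}$. So, with probability $1-o(1)$, every class-1 sample in $R$ has an inter-class edge.

The number of class-1 samples in $Y^c$ is binomial with mean $\nu\to\infty$. It exceeds $\nu/2$ with probability $1-o(1)$. A nonexceptional $x\in Y^c$ has $P_1(F_x)\le N^{-1-\varepsilon}$. Hence the expected number of nonexceptional class-1 samples in $Y^c$ that have a class-1 neighbor outside $R$ is at most $\nu N^{-\varepsilon}$.

By Markov's inequality, with probability $1-o(1)$ some class-1 sample has no class-1 neighbor outside $R$. Either it is isolated within its class, or $R$ contains a class-1 sample. Both possibilities rule out perfect overlap.

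**Case 2: $P_1(Y^c)<N^{-1+\varepsilon}$.** We show that an inter-class edge exists with probability $1-o(1)$.

*Many class-2 points lie in $Y$.* By (iv), $Q_1(Y^c)\le N^{-1+2\varepsilon}$. Then (G1) gives
$$Q_2(Y)\ge N^{-(\ell-\sqrt{1-2\varepsilon})_+^2-o(1)}.$$
By (iv) and (6), $P_2(Y)\ge2N^{-\alpha-\delta}$.

Remove from $Y$ the exceptional set of (iii) and all points with $\|x-m_1\|>(1+\varepsilon)\sqrt d$. Call the remainder $Y'$. Since $\|\mu_2-m_1\|=o(\sqrt d)$ and $d\gg L$, the removed points have $P_2$-measure $O(N^{-5})$ by (G2). Hence
$$q:=P_2(Y')\ge N^{-\alpha-\delta}.$$

*Each point of $Y'$ has substantial inter-class degree.* Fix $x\in Y'$. The laws $Q_1^x$ and $Q_1$ are mixtures of unit-covariance Gaussians, with respective centers
$$m_1+\kappa(x-m_1)+\sqrt\kappa\,G\qquad\text{and}\qquad m_1+\sigma G .$$
We have $\sigma-\sqrt\kappa\le\sigma^3/2$. So when $\|G\|\le2\sqrt d$, these centers are within distance
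$$\Delta=(1+\varepsilon+\sigma)\sigma^2\sqrt d=\big((1+\varepsilon)s+o(1)\big)\sqrt{2L}.$$
The function $\psi(p)=\Phi(\Phi^{-1}(p)-\Delta)$ vanishes at $0$. It is increasing and convex, because $\psi'(p)=e^{\Delta\Phi^{-1}(p)-\Delta^2/2}$. By (G1) and Jensen's inequality,
$$Q_1(F_x)\ge\psi\Big(Q_1^x(F_x)-\mathbb P(\|G\|>2\sqrt d)\Big)\ge N^{-(\sqrt{1+2\varepsilon}+(1+\varepsilon)s)^2-o(1)}.$$
Let $F'_x$ be $F_x$ with the exceptional set of (i) removed. By (iii) and (6), uniformly over $x\in Y'$,
$$P_1(F'_x)\ge D:=N^{-\beta-\delta}.$$
Here $N^{-2}\le D\le N^{-1}$ and $N^2qD\ge N^{2\delta}$.

*Some of these edges appear in the sample.* Define $\omega(x,x')=1/P_1(F'_x)$ if $x\in Y'$ and $x'\in F'_x$, and $\omega(x,x')=0$ otherwise. If $\omega(x,x')>0$, then $x'$ lies outside $R$ and is nonexceptional in (i). Hence $P_2(E_{x'})\le N^{-1+3\varepsilon}$. For independent $x\sim P_2$ and $x'\sim P_1$, it follows that
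$$\mathbb E\omega=q,\qquad \mathbb E\omega^2\le \frac qD,\qquad \mathbb E(\mathbb E_{x'}\omega)^2=q,\qquad \mathbb E(\mathbb E_x\omega)^2\le \frac{qN^{-1+3\varepsilon}}{D}.$$
Let $S$ be the sum of $\omega$ over all pairs of a class-2 sample and a class-1 sample. Only pairs that share a sample are correlated. Therefore
$$\frac{\operatorname{Var}S}{(\mathbb ES)^2}=O\Big(\frac1{N^2qD}+\frac1{Nq}+\frac{N^{3\varepsilon}}{N^2qD}\Big)=O(N^{-\delta}).$$
By Chebyshev's inequality, $S>0$ with probability $1-o(1)$. This gives an inter-class edge.

**(b)** Let $Z$ be the set that the classifier assigns to class 1. By (G1),
$$\max\{Q_1(Z^c),Q_2(Z)\}\ge\Phi(-\|m_1-m_2\|/2)\ge N^{-\ell^2/4-o(1)}.$$
Choose $\varepsilon>0$ with $\ell^2/4+2\varepsilon<1$. Lemma A.3 provides $\mu\in\Theta$ with $\max\{P_1(Z^c),P_2(Z)\}\ge N^{-\ell^2/4-2\varepsilon}$. On this task, some sample is misclassified with probability $1-o(1)$. ∎

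#### A.2.4 Completing the Proof

Let $\ell_\star=1+\sqrt{2-(1+s)^2}$ for overlap, and $\ell_\star=2$ for classification. The claimed exponent is $(K-1)\ell_\star^2L/(2\sigma^2)$.

Suppose that the theorem fails. Then there are a fixed $\ell\in(0,\ell_\star)$, a subsequence, and augmentations or classifiers whose sets $\Theta$ of served tasks satisfy
$$\pi(\Theta)\ge e^{-bL/\sigma^2},\qquad b=(K-1)\ell^2/2 .$$
Apply Lemma A.1 along this subsequence. Since $\sum_{j<k}\|m_j-m_k\|^2\le K\|m\|^2$, some pair of classes satisfies
$$\|m_j-m_k\|^2\le\frac{2\|m\|^2}{K-1}\le(\ell^2+o(1))\,2L .$$
Name these classes 1 and 2. Lemma A.4 gives tasks in $\Theta$ whose success probability tends to $0$. But every task in $\Theta$ has success probability at least $p_0$, a contradiction. ∎

### A.3 Proof of Theorem 4.1

**(b)** By Theorem 4.4, a task-agnostic augmentation succeeds with probability at most $p_0+o(1)$, for every fixed $p_0\in(0,1)$.

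**(a)** With probability $1-o(1)$, every class has at least $N/(2K)$ samples, $\|\mu_k\|^2=(1+o(1))\lambda$ for all $k$, and $\langle\mu_j,\mu_k\rangle=o(\lambda)$ for $j\ne k$. Condition on such centers and labels.

**Regularity.** Call a sample $x=\mu_y+g$ *regular* if $|\|g\|-\sqrt d|\le3\sqrt L$ and $|\langle g,\mu_k\rangle|\le3\sqrt{\lambda L}$ for all $k$. This fails with probability $O(N^{-4})$. Since $\lambda=o(d)$, regular samples $x=\mu_y+g$ and $x'=\mu_{y'}+g'$ satisfy, uniformly,
$$\cos(x,x')=\frac{1+o(1)}{\sqrt d}\Big[\big(s\mathbf 1_{y=y'}+o(1)\big)\sqrt{2L}+\Big\langle\frac x{\|x\|},g'\Big\rangle\Big].\tag{7}$$
Given $x$, and before imposing regularity on $x'$, the last inner product is standard normal.

Call a collection *regular* if its members are regular and all their pairwise cosines are at most $\eta=(s+3)\sqrt{2L/d}=o(1)$. By (7) and a union bound, the training set is regular with probability $1-o(1)$.

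**Inter-class edges.** Fix a regular $x$, and draw $x'$ from another class. By (1) and (7),
$$\mathbb P(x'\text{ is regular and adjacent to }x\mid x)\le N^{-(1+s-\delta)^2+o(1)}.\tag{8}$$
If $1+s-\delta>\sqrt2$, a union bound excludes inter-class edges.

**Connectivity.** We show that the cap graph connects every class with probability $1-o(1)$. This part holds for every $s\ge0$ and $\delta\in(0,1)$.

Within a class, say that $x'$ is *attached* to $x$ if
$$\langle x/\|x\|,g'\rangle\ge u:=(1-\delta/2)\sqrt{2L}.$$
By (7), attached regular samples are adjacent.

Let $U$ be a regular collection. By (G4), we may compare the projections of a fresh $g'$ on its directions with $\sqrt\eta Z_0+\sqrt{1-\eta}\,Z_i$, where the $Z_i$ are independent standard normals. We have
$$\Phi\Big(-\frac{u+2\sqrt\eta}{\sqrt{1-\eta}}\Big)=N^{-(1-\delta/2)^2+o(1)}\ge N^{-1+\delta/2}.$$
Restricting to $Z_0\ge-2$, a fresh sample is attached to some member of $U$ with probability at least
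$$\Phi(2)\big(1-e^{-|U|N^{-1+\delta/2}}\big).\tag{9}$$

Fix two sample indices in one class. Split the rest of that class into $J+1$ blocks of size $\Theta(N)$, where $J=\lceil4/\delta\rceil$. Let $U_0$ consist of the first sample. Let $U_j$ consist of the samples in block $j$ attached to a member of $U_{j-1}$. Define $U'_j$ in the same way from the second sample.

Expose the blocks in order. As long as the exposed collection is regular and $U_{j-1}$ is nonempty, (9) and a Chernoff bound give
$$|U_j|\ge c\min\{N,\,N^{\delta/2}|U_{j-1}|\},$$
except with probability $e^{-\Omega(N^{\delta/2})}$. Here $c>0$ is a constant. The same holds for $U'_j$. Thus both $U_J$ and $U'_J$ have size $\Omega(N)$.

By (9), each sample in the last block is then attached to both sets with probability at least $0.8$. So the probability that the training set is regular and the two samples are disconnected within their class is $e^{-\Omega(N^{\delta/2})}$. A union bound over pairs completes the proof. ∎

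### A.4 Proof of Theorem 4.3

#### A.4.1 The Lower Bound

Consider a successful design, with $s<\sqrt2-1$. Let $\mathcal S$ be the event that $\mathcal T_H$ achieves perfect overlap on $\mu$ with conditional probability at least $1/2$. Under the joint law of $(\mu,H)$, we have $\mathbb P(\mathcal S)\to1$.

Under the product of the marginals, Theorem 4.4 bounds the probability of $\mathcal S$ by $q=e^{-(\mathsf C(s)-o(1))I_0}$. The data processing inequality for relative entropy gives
$$I(\mu;H)\ge\mathbb P(\mathcal S)\log(1/q)-\log2=(\mathsf C(s)-o(1))I_0 .$$
For classification, the same argument gives $(1-o(1))I_0$ for every $s$.

#### A.4.2 The Upper Bound

**Lemma A.5.** *Let $W=\mu+G/\sqrt t$, where $t=t_N$ satisfies $t\sigma^4d/L\to\ell^2$ for some $\ell>0$. For $k\ne j$, let $e_{kj}$ be the unit vector along $W_k-W_j$. With probability $1-o(1)$,*
$$\langle\mu_k,e_{kj}\rangle=(\ell/2+o(1))\sqrt{2L}\qquad\text{for all }k\ne j.$$
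*If $\ell>2$, the classifier $\arg\max_k\langle x,W_k\rangle$ labels all $N$ samples correctly with probability $1-o(1)$.*

*Proof.* We have $t\sigma^2=O(L/\lambda)\to0$. Hence
$$\|W_k-W_j\|=(1+o_P(1))\sqrt{2d/t},\qquad \langle\mu_k,W_k-W_j\rangle=(1+o_P(1))\lambda+O_P(\sqrt{\lambda/t}).$$
Dividing gives $\langle\mu_k,e_{kj}\rangle=(1+o_P(1))\sigma^2\sqrt{td/2}+O_P(\sigma)$, which proves the first claim.

Given such $(\mu,W)$, a class-$k$ sample has $\langle x,e_{kj}\rangle\le0$ with probability $N^{-\ell^2/4+o(1)}$. A union bound proves the second claim. ∎

**The hint.** Fix $\ell>0$ and take $t=\ell^2L/(\sigma^4d)$. Let $H=(W_k-\frac1K\sum_jW_j)_{k\le K}$. This is a Gaussian channel in $(K-1)d$ dimensions, so
$$I(\mu;H)=\frac{(K-1)d}2\log(1+t\sigma^2)\le\frac{\ell^2}4I_0 .\tag{10}$$
The hint determines all $e_{kj}$ and the classifier of Lemma A.5. Letting $\ell\downarrow2$ shows that perfect classification costs at most $1$.

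**The augmentation.** For $s>\sqrt2-1$, Theorem 4.1 needs no hint. Suppose that $s<\sqrt2-1$, and fix $\ell>1+\sqrt{2-(1+s)^2}$. Choose $\delta\in(0,1)$ such that
$$(\ell-1-\delta)_+^2+(1+s-\delta)^2>2.\tag{11}$$
Define
$$\operatorname{List}(x)=\big\{k:\ \langle x,e_{kj}\rangle\ge(\ell/2-1-\delta)\sqrt{2L}\ \text{ for all }j\ne k\big\}.$$
To augment $x$, draw $k$ uniformly from its list, taking $k=0$ if the list is empty. Draw $v$ from its cap (1), and output $(k+1)v\in\mathbb R^d$. Two samples with nonempty lists are adjacent exactly when their lists intersect and their caps intersect.

Condition on $(\mu,W)$ as in Lemma A.5, and on centers and labels as in Appendix A.3. Using $e_{jk}=-e_{kj}$, a sample of class $y$ satisfies
$$\mathbb P(y\notin\operatorname{List}(x))\le N^{-(1+\delta)^2+o(1)},\qquad \mathbb P(k\in\operatorname{List}(x))\le N^{-(\ell-1-\delta)_+^2+o(1)}\quad(k\ne y).$$
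With probability $1-o(1)$, every list contains the true label. The graph within each class is then the cap graph, which is connected by Appendix A.3.

On this event, an inter-class edge requires one endpoint to have a wrong label in its list. Condition on that endpoint and apply (8). The probability that such an edge exists between regular samples is at most
$$N^{2-(\ell-1-\delta)_+^2-(1+s-\delta)^2+o(1)},$$
which tends to $0$ by (11). Thus the design succeeds. Letting $\ell\downarrow1+\sqrt{2-(1+s)^2}$ in (10) gives the cost $\mathsf C(s)$. ∎

### A.5 Proof of Corollary 5.1

By Theorem 4.1(b), the hypothesis forces $s\ge\sqrt2-1$. The empirical means have the form $W=\mu+G/\sqrt t$ with $t=12$. By (3),
$$t\sigma^4d/L\to24s^2\ge24(3-2\sqrt2)>4 .$$
Lemma A.5 therefore applies with $\ell>2$. ∎
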